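# Inexact Multi-Objective Proximal Algorithms: Which Proximal Distances Produce Pareto Critical Accumulation Points?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an inexact multi-objective proximal method regularized by a strongly convex proximal distance. For locally Lipschitz objectives, vanishing errors and steps with sufficient decrease, every accumulation point is either Pareto–Clarke critical or a *stalling point* of the distance, a notion that does not involve the objectives. If the distance has a jointly continuous gradient, this is sharp: once two variables are adjoined, every stalling point yields a noncritical accumulation point of the exact method, for two objectives that are maxima of smooth functions. For Bregman distances of strongly convex Legendre kernels, no extra variables are needed: criticality is guaranteed for all locally Lipschitz objectives if and only if the domain is the whole space or has dimension at most two. For a standard family of homogeneous kernels of order $p$ on an orthant of dimension at least three, it is guaranteed if and only if $p>1$. These results correct and extend a theorem of Bento, Ferreira, Soubeyran and Sousa Júnior.

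**Keywords** Multi-objective · Inexact proximal · Proximal distance · Bregman distance · Group dynamic

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

We ask which proximal distances force the accumulation points of a nonconvex multi-objective proximal method to be Pareto–Clarke critical. A proximal distance keeps the iterates inside an open convex set $C$, so the difficulty lies on the boundary of $C$. In the group dynamic interpretation of the method, the question is whether a group can keep returning toward a position that all its members would gain from leaving.

The vector proximal method is due to Bonnel et al. [1]. With quadratic regularization, criticality of accumulation points for locally Lipschitz objectives was proved by Bento et al. [2] and refined in [3]. With the proximal distances of Auslender and Teboulle [4], results are available for convex vector problems [5] and quasiconvex scalar problems [6]. Bento, Ferreira, Soubeyran and Sousa Júnior [7, Theorem 4.1] assert criticality for every strongly convex proximal distance with a suitable induced distance. They assume bounded iterates, summable errors, large enough proximal parameters, and objectives that are finite maxima of functions with Lipschitz gradients. Their proof applies a lower limit over the whole sequence, [7, (12)], to a prescribed subsequence, and the assertion fails as stated (Examples 4.1 and 4.2).

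We add a sufficient decrease condition, which exact steps satisfy, and obtain three results.

- **A criticality theorem.** Every accumulation point is critical or is a stalling point of the distance (Theorem 4.1). The objectives need only be locally Lipschitz and the errors need only tend to zero. We require neither bounded iterates, nor an induced distance, nor a convexifying parameter.
- **A converse.** For every distance with a jointly continuous gradient, each stalling point produces a noncritical accumulation point after two variables are adjoined (Theorem 4.2). The objectives belong to the class of [7], and each iterate is the unique global minimizer of its subproblem. This gives a necessary and sufficient condition on the distance (Corollary 4.1) and a sharp threshold for homogeneous kernels (Example 4.2).
- **The Bregman case.** In dimension at least three, for every convex domain and every strongly convex Legendre kernel, each boundary point is a noncritical accumulation point for some scalar locally Lipschitz objective. In dimensions one and two this never happens (Theorem 4.3).

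The closest work on the negative side is that of Chen, Li and So [8]. For separable kernels, they show that Bregman methods can remain near a nonstationary boundary point for any prescribed finite time, from a starting point that depends on that time. Stalling points express this phenomenon for a general distance, without reference to an objective. Our converse joins such finite episodes into a single infinite run. We also recall a 2026 preprint of Ding and Toh on non-KKT accumulation points of entropic mirror descent. We have not been able to consult it, and claim no priority for that special case. Positive results for Bregman methods under definability assumptions appear in [9].

Section 2 fixes notation, and Sect. 3 introduces stalling points. Section 4 contains the method and the main results. Section 5 interprets them for group dynamics, and Sect. 6 concludes.

## 2 Basic Tools and Notation

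Norms are Euclidean, $B(x,r)$ is an open ball, and $\mathbb B$ is the closed unit ball. For a locally Lipschitz function $f$, Clarke's directional derivative and subdifferential are
$$f^\circ(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t,\qquad \partial^\circ f(x):=\{w:\langle w,v\rangle\le f^\circ(x;v)\ \text{for all }v\}.$$
Clarke's tangent cone to a closed set $\Omega$ is $T_\Omega(x)$, and its polar is $N_\Omega(x)$. Besides the sum rule and the mean value theorem, we use these facts from [10, Chapter 2]:

- $f^\circ$ is upper semicontinuous in $(x,v)$, and finite and sublinear in $v$;
- a local minimizer $x$ of $f$ on $\Omega$ satisfies $0\in\partial^\circ f(x)+N_\Omega(x)$;
- for a finite maximum of $C^1$ functions, $f^\circ(x;v)$ is the largest directional derivative of an active function.

Throughout, $C\subset\mathbb R^n$ is nonempty, open and convex. Let $\bar x\in\partial C$ and $u\in C$. Take orthonormal coordinates centered at $\bar x$, with the last coordinate $y$ along $u-\bar x$. Then there is a convex Lipschitz function $b:\mathbb R^{n-1}\to\mathbb R$ such that $C\subset\{y>b\}$, and the two sets coincide near $\bar x$. Indeed, one can take the supremum of the affine functions whose graphs support $C$ at boundary points near $\bar x$. We call $b$ a *boundary function*.

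Let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, and let $\preceq$ be the componentwise order. A point $\bar x\in\bar C$ is *Pareto–Clarke critical*, or simply *critical*, if no $u\in\bar C$ satisfies $f_j^\circ(\bar x;u-\bar x)<0$ for all $j$. By continuity in the direction, it suffices to test $u\in C$.

## 3 Basic Framework: Proximal Distances and Stalling Points

We work with the class of distances used in [7], which comes from [4].

**Definition 3.1** A function $d$ belongs to $\mathcal D(C)$ if there is $\sigma>0$ such that, for each $x\in C$:

- $d(\cdot,x):\mathbb R^n\to[0,+\infty]$ is lower semicontinuous, $\sigma$-strongly convex, and $C^1$ on $C$;
- its domain lies in $\bar C$, and the domain of its subdifferential is $C$;
- $d(x,x)=0$.

We call $d$ *regular* if its gradient $\nabla_1d$ in the first variable is continuous on $C\times C$.

It follows that $\nabla_1d(x,x)=0$ and
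$$d(y,x)\ge\tfrac\sigma2\|y-x\|^2.\tag{1}$$
Integration along segments shows that a regular $d$ is continuous on $C\times C$. For $d'\in\mathcal D(C')$, we write $d\oplus d'$ for the distance $d(y,x)+d'(t,s)$ on $C\times C'$.

**Definition 3.2** An *induced distance* for $d$ is a function $H:C\times C\to\mathbb R_+$ that vanishes on the diagonal and satisfies
$$\langle\nabla_1d(y,x),u-y\rangle\le H(u,x)-H(u,y),\qquad u,x,y\in C.\tag{2}$$

By a *Bregman distance* we mean $d(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, where $h$ is a strongly convex Legendre function with $\operatorname{int}\operatorname{dom}h=C$. It is regular, and $H=d$ is an induced distance. Moreover, $\nabla h:C\to\mathbb R^n$ is a bijection [11, Theorem 26.5].

**Definition 3.3** A point $\bar x\in\bar C$ is a *stalling point* of $d$ if there are $u\in C$ and $a>0$ with the following property. For all $N\ge1$ and $\eta>0$, there are $y^0,\dots,y^N\in C\cap B(\bar x,\eta)$ such that, with $g^i:=\nabla_1d(y^i,y^{i-1})$,
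$$d(y^i,y^{i-1})<\eta,\qquad\langle g^i,u-\bar x\rangle>a(1+\|g^i\|),\qquad i=1,\dots,N.\tag{3}$$
We call such a list an *$\eta$-chain of length $N$*. The set of stalling points is $\operatorname{St}(d)$.

The vector $g^i$ is the force needed to make the $i$th step. At a stalling point, forces directed uniformly into $C$ can act for arbitrarily long and produce almost no motion.

The next fact is contained in the proof of [7, Proposition 3.1].

**Proposition 3.1** *Let $y\in\Omega:=\{y':F(y')\preceq F(x)\}$. If $f_j^\circ(y;v)<0$ for all $j$, then $v\in T_\Omega(y)$.*

*Proof* We have $F(y'+tv)\preceq F(y')$ for all $y'$ near $y$ and all small $t>0$. Hence $y'+tv\in\Omega$ whenever such a $y'$ lies in $\Omega$. ∎

**Proposition 3.2** *Let $d\in\mathcal D(C)$.*

1. *If $d$ is regular, then $\operatorname{St}(d)\subset\partial C$.*
2. *If $d$ has an induced distance such that each $H(u,\cdot)$ is bounded on bounded subsets of $C$, then $\operatorname{St}(d)=\emptyset$.*
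3. *If $d$ is a Bregman distance, then $\operatorname{St}(d)=\partial C$.*
4. *If $\operatorname{St}(d)=\emptyset$, then $\operatorname{St}(d\oplus E_q)=\emptyset$, where $E_q(t,s):=\frac12\|t-s\|^2$ on $\mathbb R^q$.*

*Proof* 1. At an interior point, $g^i\to0$ uniformly as $\eta\to0$, which contradicts (3).

2. For a chain with $\eta\le a$, (3) gives $\langle g^i,u-y^i\rangle>a$. Summing (2), we get $Na\le H(u,y^0)$, so $N$ is bounded.

3. Let $\nu$ be a unit outer normal at $\bar x\in\partial C$. Choose $y^N\in C$ and define the earlier points by $\nabla h(y^{i-1})=\nabla h(y^i)+\nu$. Then $g^i=-\nu$, and
$$\sum_{i=1}^Nd(y^i,y^{i-1})\le\sum_{i=1}^N\langle\nu,y^{i-1}-y^i\rangle=\langle\nu,y^0-y^N\rangle\le\|\bar x-y^N\|.$$
By (1), this is an $\eta$-chain when $y^N$ is close enough to $\bar x$. Here $u\in C$ is arbitrary and $a=\frac13\langle\nu,\bar x-u\rangle>0$. Item 1 gives the opposite inclusion.

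4. In an $\eta$-chain for $d\oplus E_q$, the second block of $g^i$ has norm at most $2\eta$. For small $\eta$, the first blocks of the points therefore form an $\eta$-chain for $d$, with $a/2$ in place of $a$. ∎

## 4 An Inexact Multi-objective Proximal Method

Let $F$ be locally Lipschitz, $d\in\mathcal D(C)$ and $c,\gamma_+>0$. Take weights $z^k\in\mathbb R^m_+$ with $\|z^k\|_1=1$, parameters $\gamma_k\in(0,\gamma_+]$, and errors $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Put $\Omega_k:=\{x\in\mathbb R^n:F(x)\preceq F(x^k)\}$.

A *proximal sequence* is a sequence $\{x^k\}\subset C$ such that $x^{k+1}\in\Omega_k$ and
$$0\in\sum_{j=1}^mz_j^k\,\partial^\circ f_j(x^{k+1})+\gamma_k\nabla_1d(x^{k+1},x^k)+N_{\Omega_k}(x^{k+1})+\varepsilon_k\mathbb B,\tag{4}$$
$$c\,d(x^{k+1},x^k)\le\langle F(x^k)-F(x^{k+1}),z^k\rangle+\varepsilon_k.\tag{5}$$
The method may be stopped when it reaches a critical point. A step is *exact* if $x^{k+1}$ solves
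$$\min\{\langle F(x),z^k\rangle+\gamma_kd(x,x^k):x\in\Omega_k\}.\tag{6}$$

The iteration [7, (9)] implies (4) with $\gamma_k=2\lambda_k\langle e^k,z^k\rangle$, in the notation of that paper. Indeed, an analytic $\varepsilon$-subgradient $w$ of $f$ at $x$ satisfies $\langle w,v\rangle\le f^\circ(x;v)+\varepsilon\|v\|$ for all $v$, so $w\in\partial^\circ f(x)+\varepsilon\mathbb B$. Condition (5) is not assumed in [7, Theorem 4.1], and Example 4.1 shows that it cannot be omitted.

**Theorem 4.1** *Let $F$ be locally Lipschitz and $d\in\mathcal D(C)$.*

*(a) Suppose that each $f_j$ is bounded below, $x^k\in C$ and $\gamma_k\ge c$. Then (6) has a solution. A solution in $C$ satisfies (4) and (5) with $\varepsilon_k=0$, and a solution in $\partial C$ is critical.*

*(b) Every accumulation point of a proximal sequence is critical or belongs to $\operatorname{St}(d)$.*

*Proof* (a) The objective of (6) is lower semicontinuous, coercive and finite at $x^k$, so a solution $y\in\bar C$ exists. If $y\in C$, the optimality condition gives (4), and comparison with $x^k$ gives (5).

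Suppose that $y\in\partial C$ is not critical. Then, for some $u\in C$, we have $y+t(u-y)\in\Omega_k$ for all small $t>0$. Since $d(\cdot,x^k)$ has no subgradient at $y$, its directional derivative along $u-y$ is $-\infty$ [11, Theorem 23.3]. This contradicts minimality.

(b) Let $\bar x$ be an accumulation point. Each sequence $f_j(x^k)$ is nonincreasing, so it decreases to $f_j(\bar x)$. By (5) and (1), both $d(x^{k+1},x^k)$ and $\|x^{k+1}-x^k\|$ tend to zero.

Suppose that $\bar x$ is not critical. By upper semicontinuity, there are $u\in C$ and $\rho,\mu>0$ such that, with $v:=u-\bar x$,
$$f_j^\circ(y;v')\le-\mu\quad\text{for all }j,\quad\text{whenever }\|y-\bar x\|\le\rho,\ \|v'-v\|\le\rho.\tag{7}$$
Write $g^k:=\nabla_1d(x^{k+1},x^k)$, and let $\|x^{k+1}-\bar x\|\le\rho$. By Proposition 3.1, each $v'$ in (7) lies in $T_{\Omega_k}(x^{k+1})$. Taking the inner product of (4) with $v'$ gives
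$$\gamma_k\langle g^k,v'\rangle\ge\mu-\varepsilon_k(\|v\|+\rho).$$
Hence, for all large $k$ with $\|x^{k+1}-\bar x\|\le\rho$,
$$\langle g^k,v'\rangle\ge\kappa:=\mu/(2\gamma_+)\quad\text{whenever }\|v'-v\|\le\rho.\tag{8}$$
Minimizing over $v'$, we obtain $\langle g^k,v\rangle\ge\kappa+\rho\|g^k\|$.

Fix $N$ and $\eta\le\rho$. Since the steps tend to zero, there are arbitrarily large $k$ for which $x^k,\dots,x^{k+N}$ all lie in $B(\bar x,\eta)$. For large such $k$, these points form an $\eta$-chain with $a=\frac12\min\{\kappa,\rho\}$. Thus $\bar x\in\operatorname{St}(d)$. ∎

**Example 4.1** Take $C=\mathbb R$, $d=H=E_1$, $F=\cos$ and $x^k=(-1)^k\pi/2$. Then $\Omega_k=\{\cos\le0\}$ and $N_{\Omega_k}(\pi/2)=(-\infty,0]$. For $\gamma_k=6$, inclusion (4) at $\pi/2$ reads $0\in-1+6\pi+(-\infty,0]$, which is true. The case of $-\pi/2$ is symmetric. This sequence satisfies all hypotheses of [7, Theorem 4.1] with $\lambda_k=3$, but neither accumulation point is critical.

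### 4.1 The Converse

We use two additional variables as a clock that tells the objectives which chain to reproduce. The clock is a discrete version of the classical spiraling gradient trajectory [12, 13].

**Lemma 4.1** *Let $0\in C'\subset\mathbb R^2$, and let $d'\in\mathcal D(C')$ be $C^\infty$ near $(0,0)$. For every $L>0$, there are $R>0$, a compactly supported $C^\infty$ function $G$ with $\|\nabla^2G\|\le L/2$, and points $s_i\in C'$, $i\ge0$, such that*
$$\nabla G(s_i)+\nabla_1d'(s_i,s_{i-1})=0,\qquad i\ge1.$$
*The norms $\|s_i\|$ decrease strictly to $R$. The circle $\|s\|=R$ lies in $C'$, and each of its points is an accumulation point of $\{s_i\}$.*

*Proof* Choose $R$ so that $2R\mathbb B\subset C'$ and $d'$ is smooth near $2R\mathbb B\times2R\mathbb B$. Put $\Gamma(t):=R(1+1/t)(\cos t,\sin t)$. For $t\ge2$, set
$$V(t):=-\nabla_1d'\big(\Gamma(t),\Gamma(t-e^{-t})\big),\qquad A(t):=-\int_t^\infty\langle V,\Gamma'\rangle.$$
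All derivatives of $\Gamma$ are bounded on $[1,\infty)$, and $\nabla_1d'$ vanishes on the diagonal. Hence $V$, $A$ and each of their derivatives are $O(e^{-t})$.

For $\|s\|>R$, put $\tau=\tau(s):=R/(\|s\|-R)$, so that $\tau(\Gamma(t))=t$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $T\ge2$, define
$$G(s):=\zeta(\tau-T)\big[A(\tau)+\langle V(\tau),s-\Gamma(\tau)\rangle\big]$$
where $\|s\|>R$ and $\tau>T$, and put $G:=0$ elsewhere. Each derivative is bounded by $e^{-\tau}$ times a polynomial in $\tau$ that does not depend on $T$. Thus $G$ is smooth, and $\|\nabla^2G\|\le L/2$ for large $T$.

Since $A'=\langle V,\Gamma'\rangle$, we have $\nabla G(\Gamma(t))=V(t)$ for $t>T+1$. Define $t_0:=T+2$ and $t_i-e^{-t_i}=t_{i-1}$. Then $t_i\uparrow\infty$ and $t_i-t_{i-1}\to0$, so the points $s_i:=\Gamma(t_i)$ have the required properties. ∎

**Theorem 4.2** *Let $d\in\mathcal D(C)$ be regular and $\bar x\in\operatorname{St}(d)$. Let $C'\subset\mathbb R^2$, and let $d'\in\mathcal D(C')$ be $C^\infty$ near some point of the diagonal of $C'\times C'$. For every $L>0$, there are $F=(f_1,f_2)$ on $\mathbb R^{n+2}$ and a bounded sequence in $C\times C'$ such that:*

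1. *each $f_j$ is the maximum of finitely many bounded $C^\infty$ functions with $L$-Lipschitz gradients;*
2. *each new term is the unique solution of (6) for $d\oplus d'$, with $\gamma_k=1$ and $z^k\in\{(1,0),(0,1)\}$;*
3. *no term is critical, and some accumulation point $(\bar x,\bar s)$ is not critical.*

*Proof* Let $\sigma$ be a common modulus for $d$ and $d'$. We may assume that $L\le\sigma/4$ and, after a translation, that Lemma 4.1 applies. Strong convexity gives
$$G(s)+d'(s,s_{i-1})\ge G(s_i)+d'(s_i,s_{i-1})+\tfrac\sigma4\|s-s_i\|^2.\tag{9}$$
We write $\|\cdot\|_{(p)}$ for the sum of the supremum norms of the derivatives of orders $0,\dots,p$.

*Step 1: fixed data.* Take $u$ and $a$ from Definition 3.3, and put
$$v:=u-\bar x,\qquad P:=\{w\in[-1,1]^n:\langle w,v\rangle\ge a\},\qquad\psi(x):=\max_{w\in P}\langle-w,x\rangle.$$
The polytope $P$ contains $g^i/(1+\|g^i\|)$ for every step of every chain. The function $\psi$ is $\sqrt n$-Lipschitz.

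Choose $\rho_i\in(0,1]$ so that the closed discs of center $s_i$ and radius $2\rho_i$ are pairwise disjoint and miss the circle $\|s\|=R$. Let $\beta_i:\mathbb R^2\to[0,1]$ be smooth, supported in the $i$th disc, and equal to $1$ on $U_i:=B(s_i,\rho_i)$. Choose $\eta_i>0$ with
$$\eta_i\le\min\{\tfrac14,\ \sigma\rho_i^2/32\},\qquad\eta_i\|\beta_i\|_{(i+2)}\le2^{-i-1}.\tag{10}$$

Select indices $0=i_0<i_1<\cdots$ with $i_{r+1}\ge i_r+2$ and $s_{i_r}\to(-R,0)$. Let $J$ be the set of all other indices. Take a smooth $\chi:\mathbb R^2\to[0,1]$ with bounded derivatives whose zero set is exactly the compact set $\{s_{i_r}:r\ge0\}\cup\{(-R,0)\}$. Take also a compactly supported smooth $\omega:\mathbb R^n\to[0,1]$ equal to $1$ on $B(\bar x,1)$.

A constant $K$ depending only on $n$, $\chi$ and $\omega$ will appear in Step 4. Fix $\alpha\in(0,1]$ with $K\alpha\le L/2$ and $\alpha\sqrt n\le\sigma/4$.

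*Step 2: chains.* Put $\delta_r:=\min\{\eta_i:i_r\le i<i_{r+1}\}$. Choose a $\delta_r$-chain of length $i_{r+1}-i_r-1$, and label its points after the first as $x_i$, $i_r<i<i_{r+1}$. By regularity, it remains a $\delta_r$-chain when its first point is replaced by any point of some nonempty open set $O_r\subset C\cap B(\bar x,\delta_r)$.

By (10), the map
$$X(s):=\bar x+\sum_{i\in J}\beta_i(s)(x_i-\bar x)$$
is smooth, with $\|X-\bar x\|_{(2)}\le1$. It equals $x_i$ on $U_i$ for $i\in J$.

*Step 3: passage from one chain to the next.* We define inductively points $x_{i_r}\in O_r$, numbers $c_r\in(0,\alpha\delta_r]$, and positive smooth functions $\phi_i$ on $\mathbb R^n$. For $i_r<i<i_{r+1}$, we always put $\phi_i\equiv c_r$. To begin, choose $x_0\in O_0$ and put $\phi_0\equiv c_0:=\alpha\delta_0$.

Let $r\ge1$ and $i=i_r$. Put $x':=x_{i-1}$ and choose $x''\in O_r\setminus\{x'\}$. Let $\ell$ be a mollification at scale $\rho$ of $\max\{\operatorname{dist}(\cdot,[x',x''])-\rho,0\}$. It is smooth, convex and nonnegative, and it vanishes on the segment $[x',x'']$. Set
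$$\phi_i(x):=\kappa_r\big(1+\|x-x''\|^2+M\ell(x)\big).$$
For small $\rho$ and large $M$, the set $\{\phi_i\le\phi_i(x')\}$ is a compact subset of $C\cap B(\bar x,1)$. Choose $\kappa_r>0$ so small that
$$\phi_i(x')\le c_{r-1},\qquad\|\omega\phi_i\|_{(i+2)}\le\alpha\delta_r.\tag{11}$$

Put $y^0:=x'$, and let $y^l$ minimize $\phi_i+d(\cdot,y^{l-1})$. Since $\phi_i(y^l)+d(y^l,y^{l-1})\le\phi_i(y^{l-1})$, these points stay in the compact set above and their steps tend to zero. By regularity,
$$\nabla\phi_i(y^l)=-\nabla_1d(y^l,y^{l-1})\to0.$$
Hence $y^l\to x''$, the only zero of $\nabla\phi_i$. No $y^l$ equals $x''$, since this would force $y^{l-1}=y^l$ and eventually $x'=x''$.

Stop at an index $l_r\ge1$ with $y^{l_r}\in O_r$. Put $x_i:=y^{l_r}$ and $c_r:=\phi_i(x_i)$. By (11), $c_r\le\alpha\delta_r$.

*Step 4: the objectives and the sequence.* Define
$$f_2(x,s):=\omega(x)\Big[\alpha\chi(s)\,\psi\big(x-X(s)\big)+\sum_{i\ge0}\beta_i(s)\phi_i(x)\Big],\qquad f_1(x,s):=f_2(x,s)+G(s).\tag{12}$$
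By (10) and (11), the series $\sum_i\beta_i\,\omega\phi_i$ converges in every norm $\|\cdot\|_{(p)}$. Thus $f_2$ is a maximum of smooth *pieces*, one for each vertex of $P$. By the product rule, each piece has $\|\cdot\|_{(2)}\le K\alpha$, with $K$ depending only on $n$, $\chi$ and $\omega$. This proves item 1.

List the points $(x_i,s_i)$, $i\ge1$, in order. For each $r\ge1$, replace the term of index $i_r$ by the string $(y^1,s_{i_r}),\dots,(y^{l_r},s_{i_r})$ from Step 3. The resulting sequence is bounded.

*Step 5: steps ending at a point of a string.* Let $i=i_r$. Since $\chi(s_i)=0$ and $\nabla\chi(s_i)=0$, every piece of $f_2$ has value $\phi_i(y^l)$ and gradient $(\nabla\phi_i(y^l),0)$ at $(y^l,s_i)$.

Use the weight $(1,0)$ for $l=1$, and $(0,1)$ for $l\ge2$. Every piece of the objective of (6) is then strongly convex and has zero gradient at $(y^l,s_i)$. So this point is the unique unconstrained minimizer. It is feasible: $f_2$ does not increase, by (11) and Step 3, and $G$ does not increase, by (9).

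*Step 6: steps along a chain.* Let $i_r<i<i_{r+1}$, and use the weight $(1,0)$ for the step from $(x_{i-1},s_{i-1})$ to $(x_i,s_i)$. We have $f_2=c_r$ at both points, so the step is feasible by (9).

Put $\delta:=d(x_i,x_{i-1})$ and $g:=\nabla_1d(x_i,x_{i-1})$. By (10), $c_r+\delta\le\sigma\rho_i^2/16$. Since $g/(1+\|g\|)\in P$, strong convexity gives
$$d(x,x_{i-1})\ge\delta-(1+\|g\|)\,\psi(x-x_i)+\tfrac\sigma2\|x-x_i\|^2.\tag{13}$$
In view of (9), it suffices to show that
$$\Delta:=f_2(x,s)+d(x,x_{i-1})-c_r-\delta+\tfrac\sigma4\|s-s_i\|^2>0$$
whenever $(x,s)\ne(x_i,s_i)$ and $f_2(x,s)\le c_r$. There are three cases.

- *$\|x-\bar x\|\ge1$.* Here $d(x,x_{i-1})\ge9\sigma/32$ by (1), and $f_2\ge-K\alpha\ge-\sigma/8$. Hence $\Delta\ge3\sigma/32$.
- *$\|x-\bar x\|<1$ and $s\in U_i$.* Here $f_2=\alpha\chi(s)\psi(x-x_i)+c_r$ with $\chi(s)>0$, so $\psi(x-x_i)\le0$. Since $\alpha\chi\le1$, (13) gives $\Delta\ge\frac\sigma2\|x-x_i\|^2+\frac\sigma4\|s-s_i\|^2>0$.
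- *$\|x-\bar x\|<1$ and $s\notin U_i$.* By (13) and $d\ge0$, we have $\alpha\chi(s)\psi(x-x_i)+d(x,x_{i-1})\ge0$. Taylor's formula at $s_i$ gives $\|X(s)-x_i\|\le\frac12\|s-s_i\|^2$. The series in (12) is nonnegative, so
$$\Delta\ge\big(\tfrac\sigma4-\tfrac12\alpha\sqrt n\big)\|s-s_i\|^2-\tfrac\sigma{16}\rho_i^2\ge\tfrac\sigma{16}\rho_i^2.$$

This proves item 2.

*Step 7: noncriticality.* At a point $(y^l,s_i)$ of a string, $(-\nabla\phi_i(y^l),0)$ is a strict descent direction for every piece of both objectives. The point is interior, so it is not critical.

Put $\bar s:=(R,0)$. Some subsequence of $\{s_i\}_{i\in J}$ tends to $\bar s$, and $x_i\to\bar x$. Hence $(\bar x,\bar s)$ is an accumulation point. At this point, and at each $(x_i,s_i)$ with $i\in J$, every piece of either objective has derivative
$$-\alpha\chi(s)\langle w,v\rangle\le-\alpha a\chi(s)<0$$
along $(v,0)$, where $w$ is the corresponding vertex of $P$. This direction is feasible at all these points, which proves item 3. ∎

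**Corollary 4.1** *For a regular $d\in\mathcal D(C)$, the following are equivalent:*

1. *$\operatorname{St}(d)=\emptyset$.*
2. *For all $q\ge0$, $m\ge1$ and locally Lipschitz $F:\mathbb R^{n+q}\to\mathbb R^m$, every accumulation point of every proximal sequence for $d\oplus E_q$ is critical.*
3. *The same holds for $q=m=2$, objectives as in item 1 of Theorem 4.2, and bounded sequences of exact steps with $\gamma_k=1$.*

*Proof* Proposition 3.2 and Theorem 4.1 give $1\Rightarrow2\Rightarrow3$. Theorem 4.2 gives $3\Rightarrow1$. ∎

For separable distances, two of the original variables can serve as the clock.

**Example 4.2** (Nonnegative constraints) Let $\varphi$ be $C^\infty$ on $(0,\infty)$, with $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$ and $\varphi'(0+)=-\infty$. Assume that $\varphi'(t)\le M\log t$ for $t\ge1$. On $C=\mathbb R^n_{++}$, consider
$$d_p(y,x):=\tfrac12\|y-x\|^2+\sum_{j=1}^nx_j^p\,\varphi(y_j/x_j),\qquad p\ge0,$$
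extended by lower semicontinuity. The case $p=1$ gives regularized $\varphi$-divergences. The case $p=2$, $\varphi(t)=t-1-\log t$, is of logarithmic-quadratic type [14]. We claim:

*For $n\ge3$, all accumulation points of all proximal sequences are critical if and only if $p>1$.*

Let $p>1$, let $x,y\to\bar x$, and put $g=\nabla_1d_p(y,x)$. If $\bar x_j>0$, then $g_j\to0$. If $\bar x_j=0$, then $u_j-\bar x_j>0$ for every $u\in C$, and $\log t\le t^{p-1}/(p-1)$ gives
$$g_j\le y_j+My_j^{p-1}/(p-1)\to0.$$
Hence $\limsup\langle g,u-\bar x\rangle\le0$. There are no stalling points, and Theorem 4.1 applies.

Let $p\le1$. Take $u=(1,\dots,1)$ and $y^i=\lambda\theta^iu$. If $p=1$, choose $\theta=2$. If $p<1$, choose $\theta>1$ with $n\varphi(\theta)<\eta/2$. For small $\lambda>0$, the points $y^0,\dots,y^N$ lie in $B(0,\eta)$ and satisfy $d_p(y^i,y^{i-1})<\eta$. Moreover, each $g^i$ is a multiple of $u$ with coefficient at least $\varphi'(2)$. Thus $0$ is a stalling point in every dimension. Applying Theorem 4.2 to $\mathbb R^{n-2}_{++}\times\mathbb R^2_{++}$ proves the claim.

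In particular, take $n=3$, $p=1$ and $\varphi(t)=t\log t-t+1$, so that $d_1$ is a Bregman distance. The example then meets every hypothesis of [7, Theorem 4.1], with $H=d_1$, $e^k=(1,1)/\sqrt2$, $\mu=1/2$, $\lambda_k=1/\sqrt2$ and $L\le\sigma/4$. So that statement fails even for exact steps.

### 4.2 Bregman Case

For Bregman distances, we can settle the question on the original domain, with no product structure and no smoothness of the boundary.

**Theorem 4.3** *Let $d$ be a Bregman distance on $C\subset\mathbb R^n$.*

*(a) If $C=\mathbb R^n$ or $n\le2$, then for every locally Lipschitz $F$, all accumulation points of all proximal sequences are critical.*

*(b) If $n\ge3$ and $\bar x\in\partial C$, there are a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, bounded below, and a bounded proximal sequence for $f$ that has $\bar x$ as a noncritical accumulation point. No term is critical, $\gamma_k=c=1$, and $\sum_k\varepsilon_k<\infty$. Inclusion (4) holds with no error and no normal vector.*

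In contrast with Theorem 4.2, the steps in (b) are not claimed to solve (6) globally.

We first prepare the proof of (b). Take coordinates $x=(s,t,y)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ centered at $\bar x$, with a $\Lambda$-Lipschitz boundary function $b(s,t)$, where $\Lambda\ge1$. The assertion is invariant under dilations. We may therefore assume that $C$ contains every point with
$$|s|\le6,\qquad\|t\|\le1,\qquad0<y-b(s,t)\le3\Lambda.$$
The next lemma runs the method backward along the boundary.

**Lemma 4.2** *Let $0<\rho\le1/8$ and $\|\bar t\|\le1/2$, and put*
$$\phi(x):=b(s+\epsilon/\Lambda,t)-y+\epsilon(6+s)-\tfrac\sigma2\|t-\bar t\|^2.$$
*For every sufficiently small $\epsilon>0$, there are points $u^i=(s_i,t_i,y_i)\in C$, $0\le i\le N$, such that:*

1. *$\nabla h(u^{i+1})-\nabla h(u^i)\in\partial^\circ\phi(u^i)$, $\ d(u^i,u^{i+1})\le\phi(u^{i+1})-\phi(u^i)$, and $0<\|u^{i+1}-u^i\|\le\rho$;*
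2. *$2\epsilon\le\phi(u^i)\le10\epsilon$, $\ \|t_i-\bar t\|\le\rho$, and $y_i-b(s_i,t_i)\le\rho$;*
3. *$s_0\le-2$, $\ s_N\ge2$, and $|s_i|<2$ for $0<i<N$.*

*Proof* Since $b$ is $\Lambda$-Lipschitz,
$$\phi(x)\le\epsilon(7+s)-\big(y-b(s,t)\big)-\tfrac\sigma2\|t-\bar t\|^2.\tag{14}$$
Start at $u^0:=(-2,\bar t,b(-2,\bar t)+\epsilon)$, where $\phi\ge2\epsilon$. Choose $\xi^i\in\partial^\circ\phi(u^i)$ and define $\nabla h(u^{i+1}):=\nabla h(u^i)+\xi^i$. The last coordinate of $\xi^i$ is $-1$, so $\Delta_i:=u^{i+1}-u^i\ne0$.

The function $\phi+\frac\sigma2\|\cdot\|^2$ is convex, and $\langle\xi^i,\Delta_i\rangle=d(u^{i+1},u^i)+d(u^i,u^{i+1})$. With (1), this gives
$$\phi(u^{i+1})-\phi(u^i)\ge\langle\xi^i,\Delta_i\rangle-\tfrac\sigma2\|\Delta_i\|^2\ge d(u^i,u^{i+1}).$$
Thus $\phi(u^i)\ge2\epsilon$ for all $i$, and (14) gives $s_i\ge-5$. If $s_i<2$, then (1) and (14) give $\frac\sigma2\|\Delta_i\|^2\le\epsilon(7+\|\Delta_i\|)$, so $\|\Delta_i\|\le\rho$ for small $\epsilon$. For small $\epsilon$, (14) also gives item 2 whenever $s_i\le3$.

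Suppose that $s_i<2$ for all $i$. Let $p_i$ and $-P_i$ be the first and last coordinates of $\nabla h(u^i)$, so that $P_i=P_0+i$. Put $\delta:=\epsilon/\Lambda$ and
$$D_i:=\frac{b(s_i+\delta,t_i)-b(s_i,t_i)}\delta,\qquad w^i:=\big(s_i+\delta,\ t_i,\ b(s_i+\delta,t_i)+\epsilon\delta/4\big).$$
The points $w^i$ lie in a compact subset of $C$, and $h$ is bounded below. Hence, for some constant $M$,
$$\langle\nabla h(u^i),w^i-u^i\rangle\le h(w^i)-h(u^i)\le M.$$
Since $y_i>b(s_i,t_i)$, it follows that, for large $i$,
$$q_i:=\frac{p_i}{P_i}\le D_i+\frac\epsilon4+\frac M{\delta P_i}\le D_i+\frac\epsilon2\le\Lambda+\frac\epsilon2.$$
By convexity of $b$, the first coordinate of $\xi^i$ satisfies $\xi^i_1\ge D_i+\epsilon$. Therefore, for large $i$,
$$q_{i+1}-q_i=\frac{\xi_1^i-q_i}{P_i+1}\ge\frac\epsilon{2(P_0+i+1)}.$$
This forces $q_i\to\infty$, a contradiction.

Stop at the first index with $s_i\ge2$, and discard all points before the last earlier index with $s_i\le-2$. ∎

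*Proof of Theorem 4.3* (a) The case $C=\mathbb R^n$ follows from Theorem 4.1 and Proposition 3.2.

Let $n\le2$, let $\bar x$ be a noncritical accumulation point, and take $u,v,\rho$ as in (7). By (7), no point of $\bar C\cap B(\bar x,\rho)$ is critical. So all accumulation points in this ball are stalling points and lie in $\partial C$. By (8) with $v'=u-x^{k+1}$, and by (2), each late step ending in the ball lowers $H(u,x^k)$ by at least $\kappa$. Hence the sequence leaves the ball infinitely often.

The steps tend to zero. For $n=1$, we obtain an interval of accumulation points contained in $\partial C$, which is impossible.

For $n=2$, take coordinates $(s,y)$ with the $y$-axis along $v$, and a boundary function $b$. Choose a rectangle $Q=[-p,p]\times[-q,q]\subset B(\bar x,\rho)$ near which $C$ coincides with $\{y>b(s)\}$, and such that $|b|<q$ on $[-p,p]$. There are infinitely many runs of iterates in $Q$ that start ever closer to $\bar x$ and end just before leaving $Q$. Their endpoints accumulate in $\partial Q\cap\partial C$, say at $(p,b(p))$.

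Since the steps tend to zero, every point $(s,b(s))$ with $0\le s\le p$ is then an accumulation point. So $F=F(\bar x)$ on this arc. Some iterate lies in $Q$ strictly above the arc. By (7), it satisfies $f_j(x^k)<f_j(\bar x)$, which contradicts monotonicity.

(b) *Passes.* Let $e$ be a unit vector in $\mathbb R^{n-2}$, and write $\pi(x):=\langle t,e\rangle$. For $r\ge1$, apply Lemma 4.2 with $\bar t=2^{-r}e$ and $\rho=\rho_r:=2^{-r-2}$, reversing the $s$-axis when $r$ is odd. Choose the parameters so that
$$\epsilon_r\le\min\{\rho_r,\ \sigma\rho_r^2/20\},\qquad\epsilon_{r+1}<\epsilon_r/5.$$
Call the resulting function $\phi_r$, and call the list $u^N,\dots,u^0$ the $r$th *pass*. Its endpoints $x_r^\pm$ satisfy $2\le\pm s\le2+\rho_r$. Each pass ends on the side where the next one begins.

Put $f_0:=\sup_r\phi_r$. This function is locally Lipschitz, and $f_0+y$ does not depend on $y$. By (14), $\phi_r\le0$ at all points of $C$ with $|s|\le3$ and $\|t-2^{-r}e\|\ge\rho_r$. Each closed ball of center $2^{-r}e$ and radius $\rho_r$ has positive distance from the union of the others. Hence $f_0=\phi_r$ near every point of the $r$th pass.

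*Connecting arcs.* From $x_r^\pm$, follow the direction $(\pm1,0,\Lambda)$ until $|s|=3$. This segment lies in $C$. On the side where pass $r$ ends, join the tips of the segments for $r$ and $r+1$ by a straight line. We obtain a simple polygonal arc in $C$ from the end of pass $r$ to the start of pass $r+1$, along which $\pi$ is nonincreasing.

Let $A_\pm$ interpolate the pairs $(\pi(x_r^\pm),f_0(x_r^\pm))$ linearly, and extend it continuously by constants. It is nondecreasing, because $10\epsilon_{r+1}<2\epsilon_r$. It is $20$-Lipschitz, because nodes $r$ and $r+1$ are at least $2^{-r-3}$ apart.

The function $A_\pm\circ\pi-f_0$ is Lipschitz on bounded sets and vanishes at each $x_r^\pm$. Consequently, there is one constant $M$ such that
$$|A_\pm\circ\pi-f_0|\le M(|s|-2)$$
on all arcs on the corresponding side. Put $\tilde f:=f_0$ where $|s|\le2$. Where $\pm s\ge2$, let $\tilde f$ be the median of the three functions
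$$f_0-M(|s|-2),\qquad A_\pm\circ\pi,\qquad f_0+M(|s|-2).$$
Then $\tilde f$ is locally Lipschitz, agrees with $\phi_r$ on pass $r$, and is nonincreasing along each arc.

*The sequence.* The map $\nabla h$ is uniformly continuous on each arc. Subdivide the $r$th arc so finely that the increments of $\nabla h$ have norm at most $1$ and the values of $d$ over its steps sum to at most $2^{-r}$. Concatenate the passes and subdivisions into a sequence $\{x^k\}$.

This sequence is bounded and accumulates at $\bar x=0$. Its terms are distinct. They are also isolated, since $0<\pi(x^k)\to0$. The vectors $g^k:=\nabla h(x^k)-\nabla h(x^{k-1})$ are bounded and nonzero. Condition (5) holds for $\tilde f$, with $\varepsilon_k=0$ on the passes and $\varepsilon_k=d(x^{k+1},x^k)$ on the arcs. These errors are summable. At terms with $|s|<2$, Lemma 4.2 gives $-g^k\in\partial^\circ\tilde f(x^k)$.

*Correction at the remaining terms.* Around each $x^k$ with $k\ge1$ and $|s|\ge2$, choose a closed ball of radius $r_k\le1$. Make these balls pairwise disjoint and free of other terms, with $r_k\to0$. Let $\beta$ be smooth, supported in $\mathbb B$, and equal to $1$ near $0$. Summing over these indices, put
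$$f(x):=\tilde f(x)+\sum_k\beta\Big(\frac{x-x^k}{r_k}\Big)\big[\tilde f(x^k)-\langle g^k,x-x^k\rangle-\tilde f(x)\big].$$
On the $k$th ball, the bracket is uniformly Lipschitz and of size $O(r_k)$. The summands are therefore uniformly Lipschitz with disjoint supports, and $f$ is locally Lipschitz.

The values at all terms are unchanged, and $\nabla f(x^k)=-g^k\ne0$ at the corrected terms. Thus (4) holds as asserted. Near $\bar x$, and near each term with $|s|<2$, we have $f=f_0$. There $f^\circ(\cdot\,;(0,0,1))=-1$, so none of these points is critical. Finally, discard $x^0$ and replace $f$ by $\max\{f,-1\}$, which changes nothing near the sequence or near $\bar x$. ∎

## 5 A Group Dynamic Interpretation

In the model of [7, Sects. 5–6], $f_j$ is the loss of the worst-off member of group $j$, and $d$ is the cost of change. An institution chooses the weights $z^k$. Condition (5) says that each change is worthwhile, up to a vanishing error.

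Suppose that each $f_j$ is a finite maximum of functions with $L$-Lipschitz gradients, and fix $\lambda>L$. Adapting the notion of a trap in [7], call $\bar x\in\bar C$ *stable* if no $y\in\bar C\setminus\{\bar x\}$ gives every group a gain of at least $\frac\lambda2\|y-\bar x\|^2$. The inequality
$$f_j(y)\ge f_j(\bar x)+f_j^\circ(\bar x;y-\bar x)-\tfrac L2\|y-\bar x\|^2$$
shows that critical points are stable. Conversely, a short move along a common descent direction shows that noncritical points are not stable.

By Theorem 4.1, all accumulation points are stable when the cost of change has no stalling points. By Theorem 4.2, a regular cost with a stalling point, together with two further decision variables, allows an institution to return infinitely often toward an unstable position. This can happen although it optimizes exactly in each period and never harms either of two groups.

## 6 Conclusions

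Under sufficient decrease, stalling points are the only obstruction to criticality of accumulation points. For regular distances, their absence is also necessary if the guarantee is to survive the addition of two free variables. For Bregman distances, and for the homogeneous family of Example 4.2 in dimension at least three, we obtained the answer on the original domain. We have not determined the domains on which the objective in Theorem 4.3(b) can be taken smooth, with globally exact steps.

## References

1. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. **15**, 953–970 (2005)
2. Bento, G.C., Cruz Neto, J.X., López, G., Soubeyran, A., Souza, J.C.O.: The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem. SIAM J. Optim. **28**, 1104–1120 (2018)
3. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Mordukhovich, B.S., Silva Filho, P.R.: A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces. arXiv:2403.09922 (2024)
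4. Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)
5. Villacorta, K.D.V., Oliveira, P.R.: An interior proximal method in vector optimization. Eur. J. Oper. Res. **214**, 485–492 (2011)
6. Papa Quiroz, E.A., Mallma Ramirez, L., Oliveira, P.R.: An inexact proximal method for quasiconvex minimization. Eur. J. Oper. Res. **246**, 721–729 (2015)
7. Bento, G.C., Ferreira, O.P., Soubeyran, A., Sousa Júnior, V.L.: Inexact multi-objective local search proximal algorithms: application to group dynamic and distributive justice problems. J. Optim. Theory Appl. **177**, 181–200 (2018)
8. Chen, H., Li, J., So, A.M.-C.: Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073 (2024, revised 2026)
9. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
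10. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
11. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
12. Palis, J., de Melo, W.: Geometric Theory of Dynamical Systems. Springer, New York (1982)
13. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
14. Auslender, A., Teboulle, M., Ben-Tiba, S.: Interior proximal and multiplier methods based on second order homogeneous kernels. Math. Oper. Res. **24**, 645–668 (1999)
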